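# Optimal Quantization of Coin Tosses: NP-completeness and the Exact Exponent for Almost Every Bias

Claude

*Autonomous unpublished manuscript*

**Abstract**

A quantization of $n$ independent trials of a pair $(X,Y)$ into $k$ classes retains at most $\lg k$ bits of mutual information. We show that, for each fixed $k\ge2$, optimal quantization is NP-complete already for $n$ tosses of one coin, when the input is a rational bias, a rational threshold, and $n$ in unary. For almost every bias the optimum falls short of $\lg k$ by $\exp(-(1+o(1))n^2)$, and this exponent is attained in polynomial time. More generally, suppose the support of $(X,Y)$ has $c\ge2$ connected components. For almost every vector of component probabilities, at any prescribed rate below its min-entropy, the shortfall is $\exp(-(2\kappa+o(1))n^c)$ with an explicit $\kappa$.

## 1 Introduction

Grouping the outcomes of an experiment into a few informative classes is a basic step in neural coding, clustering and channel design. Mumey and Gedeon [14] proved that finding the best grouping is NP-hard. Their argument rests on the fact that $k$ classes carry at most $\lg k$ bits, and that for a diagonal distribution this bound is attained exactly when an instance of PARTITION has a solution. Approximation in the diagonal case is studied in [5], and hardness was recently established for the information bottleneck in [4].

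The reduction in [14] chooses the probability of every outcome separately. Experiments, however, usually repeat one small trial many times, and then a few numbers determine all the probabilities. We ask what becomes of the bound $\lg k$ in this setting. How closely can it be approached, and is it still hard to find the best quantizer?

Let $(X^n,Y^n)$ consist of $n$ independent copies of a pair of finite random variables with distribution $p(x,y)$ and positive marginals. A *one-sided quantization* is a stochastic map from $Y^n$ to a variable $Y_k$ with $k$ values. A *joint quantization* maps $X^n$ and $Y^n$ separately to variables $X_M$ and $Y_N$, and in that case we put $k=\min\{M,N\}$. The *deficit* is, respectively,

$$\Delta_n=\lg k-\max I(X^n,Y_k)\qquad\text{or}\qquad \Delta_n=\lg k-\max I(X_M,Y_N).$$

Join $x$ to $y$ when $p(x,y)>0$. Let this bipartite graph have $c$ components, with probabilities $\theta=(\theta_1,\dots,\theta_c)$, and let $Z$ be the component containing $(X,Y)$. This is the common part of Gács and Körner [7]. If $c=1$ and $k$ is fixed, the deficit stays bounded away from zero by a theorem of Witsenhausen [19], so we assume $c\ge2$. The simplest example is a coin, where $X=Y$ and $c=2$.

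We give three answers.

* For fixed $k\ge 2$ and Lebesgue-almost every $\theta$, both deficits satisfy
$$\ln\Delta_n\sim-\frac{2}{(c-1)!}\Big(\frac12+\frac13+\dots+\frac1c\Big)n^c. \tag{1}$$
The constant depends on neither $k$ nor $\theta$. Theorem 2.5 also gives the constant when $k$ grows exponentially at a rate below the min-entropy of $Z$.
* For $c=2$, fixed $k$ and almost every $\theta$, a quantizer attaining (1) can be found in time polynomial in $n$ (Corollary 2.6).
* For fixed $k\ge2$, exact optimization is NP-complete for a single coin, with a rational bias in the input and $n$ in unary (Theorem 2.7). The whole PARTITION instance is encoded in the digits of the bias.

Partitioning $Z^n$ into nearly equiprobable classes is the intrinsic randomness problem of Vembu and Verdú [18]. For fixed $k$, the best earlier bound we know is that of Yu [20, Proposition 2.3], who obtains class probabilities within $O((\min_i\theta_i)^n)$ of $1/k$ for every $\theta$. Optimal partitions of independent random weights are analyzed in [9], but our weights are monomials in $c-1$ free parameters. We therefore need to know how small an integer polynomial can be at a typical point. For fixed degree this was settled by Sprindžuk [17] and by Kleinbock and Margulis [10]. When degree and logarithmic height grow together, as they do here, Nesterenko [15], Amoroso [1] and Mikhailov [13] found the order of the exponent. Lemma 2.3 supplies its leading constant.

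## 2 Results

### 2.1 Reduction to Partitions

Let $\Delta_n^*=\lg k-\max_\varphi H(\varphi(Z^n))$, where $\varphi$ ranges over partitions into $k$ classes. If the classes have probabilities $q_1,\dots,q_k$, call $\varepsilon=\max_u|kq_u-1|$ the *imbalance*. Pinsker's inequality and the $\chi^2$ upper bound on relative entropy give

$$\varepsilon^2/k^2\le\lg k-H(q)\le2\varepsilon^2. \tag{2}$$

**Lemma 2.1** *Let $p_*$ be the least positive value of $p(x,y)$. Both deficits satisfy $\min\{\Delta_n^*,p_*^n\}\le\Delta_n\le\Delta_n^*$. If $X=Y$, then $\Delta_n=\Delta_n^*$.*

*Proof.* Both sides can compute $\varphi(Z^n)$, which gives the upper bound. For the lower bound, data processing and symmetry reduce us to the one-sided case. Mutual information is convex in the quantizer, so some optimal quantizer is deterministic. For this quantizer,

$$\Delta_n=(\lg k-H(Y_k))+H(Y_k|X^n).$$

If $Y_k$ is a function of $Z^n$, as it must be when $X=Y$, the first term is at least $\Delta_n^*$. Otherwise two sequences with the same value of $Z^n$ lie in different classes. Move from one to the other, one coordinate at a time, along paths in the graph. We find two sequences in different classes that each have joint probability at least $p_*^n$ with one sequence $x^n$. Since $H(q)\ge1-\max_uq_u$, this $x^n$ contributes at least $p_*^n$ to the second term. ∎

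### 2.2 Bounds on Integer Polynomials

For a polynomial $P$ in $d$ variables, let $L(P)$ be the sum of the absolute values of its coefficients. For a nonzero integer polynomial put $\sigma(P)=\deg P+\lg L(P)$. Given $x\in[0,1]^d$ and $t\ge0$, let $L_t(P)$ be $L$ of the polynomial $y\mapsto P(x+2^{-t}y)$. Thus $|P(x)|\le L_t(P)\le2^{\deg P}L(P)$. We use three standard facts.

(a) If $P=\prod P_i$, then $L(P)\le\prod L(P_i)\le2^{d\deg P}L(P)$ [11]. The same therefore holds for $L_t$.

(b) If $U$ is an axis-parallel cube of side $2^{-t}$ containing $x$, then $L_t(P)\le(4e)^{d\deg P}\sup_U|P|$. This follows from Lagrange interpolation on an equally spaced grid.

(c) If $P\ne0$ has degree at most $m$, the set where $|P|\le\epsilon\sup_U|P|$ occupies at most a fraction $4d\,\epsilon^{1/m}$ of the cube $U$ [3].

The first lemma says that an integer polynomial cannot nearly vanish to high order at a typical point. Elimination and multiplicities are also the tools of [1, 15].

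**Lemma 2.2** *Let $\gamma=3^{-d}$. For almost every $x\in[0,1]^d$ there is a constant $C$ such that $-\lg L_t(P)\le C\sigma(P)\,t^{1-\gamma}$ for all nonzero integer polynomials $P$ and all $t\ge1$.*

*Proof.* We use induction on $d$. The case $d=0$ holds because nonzero integers have absolute value at least 1.

There are $\exp(O(s^{d+1}))$ nonzero integer polynomials with $\sigma\le s$. By (b), each has supremum at least $(4e)^{-ds}$ on the unit cube. By (c), it is smaller than $\exp(-C's^{d+2})$ in absolute value only on a set of measure $O(\exp(-C's^{d+1}))$. Taking $C'$ large, the Borel–Cantelli lemma shows that almost every $x$ satisfies

$$-\lg|P(x)|\le O(\sigma(P)^{d+2})\quad\text{for all nonconstant integer }P. \tag{3}$$

Fix such an $x=(x',x_d)$ for which $x'$ satisfies the lemma in $d-1$ variables, where the parameter is $3\gamma$. By (a), the values of $\sigma$ on the irreducible factors of $P$ sum to at most $(d+1)\sigma(P)$. By (a) for $L_t$, it is therefore enough to treat a nonconstant irreducible $P$.

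Put $s=\sigma(P)$ and $v=-\lg L_t(P)$, and assume $v>0$. If $v<2t$, then (3) gives

$$v\le(2t)^{1-1/(d+2)}\,v^{1/(d+2)}=O(st^{1-\gamma}).$$

Otherwise let $m=\lfloor v/2t\rfloor\ge v/4t$. Expand $P=\sum_{j=0}^hp_j\cdot(z-x_d)^j$ in the last variable $z$, with $p_h\ne0$. Since $L_t(P)=\sum_j2^{-tj}L_t(p_j)$, we have $L_t(p_j)\le2^{-v/2}$ for $j\le m$. Also $L_t(p_j)\le L_0(P)\le2^s$ for all $j$.

If $m\ge h$, apply the induction hypothesis to $p_h$, which is an integer polynomial with $\sigma(p_h)\le s$. It gives $v=O(st^{1-3\gamma})$.

If $m<h$, let $F$ be the resultant of $P$ and $\partial P/\partial z$ with respect to $z$. It is an integer polynomial with $\sigma(F)=O(s^2)$, and it is nonzero because $P$ is irreducible. Write its Sylvester matrix in powers of $z-x_d$. All entries have $L_t\le s2^s$. In the $m$ columns belonging to the powers $0,\dots,m-1$ they have $L_t\le s2^{-v/2}$. Hence $\lg L_t(F)\le O(s^2)-mv/2$, and the induction hypothesis gives

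$$v^2/8t\le mv/2\le O(s^2t^{1-3\gamma}).$$

So $v=O(st^{1-\gamma})$ in all cases. ∎

Fix $d\ge1$ and $K\ge1$. A *system of order $n$* consists of linearly independent integer polynomials $F_1,\dots,F_r$ in $d$ variables, with $\deg F_i\le n$ and $L(F_i)\le e^{Kn}$, together with real bounds $1\le B_i\le e^{Kn}$. Note that $r=O(n^d)$.

**Lemma 2.3** *Let $\beta=3^{-d-1}$, and suppose that at most $Kn$ systems of each order $n$ are given. For almost every $x\in[0,1]^d$ and all large $n$, each given system of order $n$ satisfies*

$$\Big|\sum_ia_iF_i(x)\Big|\ge\delta:=\frac{\exp(-n^{d+1-\beta})}{B_1\cdots B_r}$$

*for every nonzero integer vector $a$ with $|a_i|\le B_i$.*

*Proof.* We use the chains of sublattices introduced by Kleinbock and Margulis [10]. Each link of such a chain costs a factor exponential in the degree, which is too much at degree $n$. Lemma 2.2 lets us start the chain on a cube so small that the relevant polynomials behave as if they had degree $o(n)$. Put

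$$t_0=\lceil n^{d+\gamma/2}\rceil,\qquad m=\lceil n^{1-\gamma/2}\ln n\rceil,\qquad\lambda=m\ln^2n.$$

Fix a system, write $P_a=\sum a_iF_i$, and define Euclidean norms on $\mathbb R^r$ by

$$|a|^2=\sum_i(a_i/B_i)^2,\qquad|a|_x^2=|a|^2+P_a(x)^2/\delta^2.$$

By a *sublattice* we mean the intersection of $\mathbb Z^r$ with a rational subspace. Let $\operatorname{vol}\Gamma$ and $\operatorname{vol}_x\Gamma$ be the covolumes of a sublattice $\Gamma$ of rank $j$ in the two norms. Put $\psi_\Gamma(x)=e^{-2\lambda j}\operatorname{vol}_x\Gamma$, with $\psi_{\{0\}}=1$. If $u_1,\dots,u_j$ is a basis of the span of $\Gamma$ that is orthonormal for $|\cdot|$, the Gram determinant gives

$$\psi_\Gamma(x)^2=e^{-4\lambda j}(\operatorname{vol}\Gamma)^2\Big(1+\delta^{-2}\sum_iP_{u_i}(x)^2\Big). \tag{4}$$

*Step 1: the starting cube.* Call a dyadic cube $U$ of side $2^{-t_0}$ *good* if $\sup_U|P|\ge\exp(-n^{d+1-\gamma/2}\ln n)$ for every nonzero integer $P$ with $\deg P\le n$ and $L(P)\le e^{(2K+2)n}$. By Lemma 2.2 and (b), almost every $x$ lies in a good cube for all large $n$.

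We claim that $\sup_U\psi_\Gamma\ge1$ for every good $U$ and every $\Gamma\neq\{0\}$. Let $a$ be a shortest nonzero vector of $\Gamma$ in the norm $|\cdot|$. If $|a|>e^n$, Minkowski's theorem gives $\operatorname{vol}\Gamma\ge(e^n/\sqrt j)^j\ge e^{2\lambda j}$, as required. Otherwise the definition of a good cube applies to $P_a$. The sum in (4) is at least $P_a(x)^2/|a|^2$, and the Cauchy–Binet formula gives $\operatorname{vol}\Gamma\ge1/\prod B_i$. Since $\beta<\gamma/2$,

$$\ln\sup_U\psi_\Gamma\ge n^{d+1-\beta}-2\lambda r-n-n^{d+1-\gamma/2}\ln n>0.$$

*Step 2: one link.* Let $U$ be a dyadic cube of side at most $2^{-t_0}$, let $U'$ be one of its $2^d$ children, and suppose $\sup_{U'}\psi_\Gamma<1\le\sup_U\psi_\Gamma$. We claim that $\psi_\Gamma\ge e^{-\lambda}$ outside a fraction $O(e^{-2\ln^2n})$ of $U'$.

The factor before the parentheses in (4) is less than 1, so $\psi_\Gamma^2$ is a polynomial of degree at most $2n$ with $L(\psi_\Gamma^2)\le\exp(O(n^{d+1}))$. Let $T$ be its Taylor polynomial of degree $m$ at a corner of $U$. Since $mt_0\ge n^{d+1}\ln n$, on $U$ we have

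$$|\psi_\Gamma^2-T|\le2^{-mt_0}\exp(O(n^{d+1}))\le e^{-2\lambda}.$$

Thus $\sup_U|T|\ge1/2$, while $|T|\le2e^{-2\lambda}$ wherever $\psi_\Gamma<e^{-\lambda}$. Now apply (c).

*Step 3: the chain.* Let $x$ lie in a good cube, and let $U_t$ be the dyadic cube of side $2^{-t}$ containing $x$. Start with an empty chain, and process $t=t_0+1,t_0+2,\dots$ in turn. As long as some nonzero $\Gamma$ outside the chain is comparable under inclusion with all its members and has $\sup_{U_t}\psi_\Gamma<1$, add the first such $\Gamma$ in a fixed enumeration. Members have distinct ranks, so at most $r$ are ever added.

A sublattice added at stage $t$ has $\sup_{U_{t-1}}\psi_\Gamma\ge1$, either by Step 1 or because it was not added at stage $t-1$. For each $i\le r$, the points at which an $i$th member is added therefore form a disjoint union of cubes $U'$ to which Step 2 applies. Outside a set of measure $O(re^{-2\ln^2n})$, every member of the final chain satisfies

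$$e^{-\lambda}\le\psi_\Gamma(x)<1.$$

By continuity, every other sublattice comparable with all members has $\psi_\Gamma(x)\ge1$. The exceptional measures are summable over all $n$ and all given systems, so almost every $x$ is exceptional only finitely often.

*Step 4: short vectors.* Let $a\ne0$ be an integer vector. Let $\Gamma$ be the largest member of the chain not containing $a$, or $\{0\}$ if there is none. Let $\Gamma'$ be the smallest sublattice containing $\Gamma$ and $a$. Then $\Gamma'$ is comparable with all members, so

$$|a|_x\ge\frac{\operatorname{vol}_x\Gamma'}{\operatorname{vol}_x\Gamma}=e^{2\lambda}\frac{\psi_{\Gamma'}(x)}{\psi_\Gamma(x)}\ge e^\lambda.$$

If $|a_i|\le B_i$ for all $i$, it follows that $P_a(x)^2/\delta^2\ge e^{2\lambda}-r\ge1$. ∎

### 2.3 Bounds on the Deficit

We now take $d=c-1$ and $\theta=(x_1,\dots,x_d,1-\sum x_i)$. Write $\theta_{\max}=\max_i\theta_i$. The *type* $\tau$ of a value of $Z^n$ is its vector of letter counts. There are $D=O(n^{c-1})$ types. Type $\tau$ comprises $b_\tau=n!/\prod\tau_i!$ sequences, each of probability $\theta^\tau=\prod\theta_i^{\tau_i}$. We describe a partition by the numbers $a_{u,\tau}$ of sequences of type $\tau$ in class $u$. Define

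$$V_n(\rho)=\sum_\tau(\ln b_\tau-\rho)_+,\qquad\kappa_c(R)=\int\Big(-\sum_{i=1}^c\xi_i\ln\xi_i-R\Big)_+d\xi_1\cdots d\xi_{c-1},$$

where the integral is over the probability simplex. By Stirling's formula,

$$V_n(\rho_n)=\kappa_c(R)n^c+o(n^c)\quad\text{whenever }\rho_n/n\to R. \tag{5}$$

We have $\kappa_c(R)>0$ for $R<\ln c$, and a beta integral gives $\kappa_c(0)=(\frac12+\dots+\frac1c)/(c-1)!$.

For a form $P=\sum a_\tau\theta^\tau$ of degree $n$, put $\|P\|=\max_\tau|a_\tau|/b_\tau$. Comparison with the coefficients of powers of $\sum\theta_i$ shows that $\|PP'\|\le\|P\|\,\|P'\|$.

**Lemma 2.4** *The following holds for almost every $\theta$. Let $\rho=\rho_n\ge0$ be integers with $\rho_n/n\to R<-\ln\theta_{\max}$. For all large $n$ and all real $w$ with $|w|\le e^{-\rho-1}$, there is an integer form $P$ of degree $n$ such that, uniformly in $w$,*

$$\|P\|=O(n^ce^{-\rho}),\qquad|P(\theta)-w|\le\exp(-\kappa_c(R)n^c+o(n^c)).$$

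*Proof.* Let $\mathcal V(n,\rho)$ be the set of values at $\theta$ of integer forms of degree $n$ with $\|P\|\le e^{-\rho}$. It is closed under negation, and $\mathcal V(n,\rho)\mathcal V(l,0)\subset\mathcal V(n+l,\rho)$. It increases with $n$, since $\sum\theta_i=1$. Put $E_n=n^{c-\beta}$. We find an element of $\mathcal V(n,\rho)$ at every scale, and then expand $w$ greedily.

*Step 1.* For all large $n$ and all integers $\rho\ge0$ with $V_n(\rho)\ge1$, the set $\mathcal V(n,\rho)$ contains a number $v>0$ with

$$V_n(\rho)-1\le-\ln v\le V_n(\rho)+E_n. \tag{6}$$

Indeed, at least $e^{V_n(\rho)}$ integer forms satisfy $0\le a_\tau\le b_\tau e^{-\rho}$, and their values lie in $[0,1]$. Two of these values differ by at most $e^{1-V_n(\rho)}$. For the lower bound on this difference, apply Lemma 2.3 to the polynomials $\theta^\tau$ with $b_\tau\ge e^\rho$ and the bounds $b_\tau e^{-\rho}$. These polynomials belong to the Bernstein basis, so they are independent, and only $O(n)$ values of $\rho$ occur.

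*Step 2.* There is a constant $C\ge2$ such that, for every $s\ge0$, some $\mathcal V(l,0)$ with $l\le Cs^{1/c}$ meets $[e^{-s},Ce^{-s}]$. For bounded $s$ use the number 1. For large $s$, apply (5) and (6) in degree $\lfloor(s/2\kappa_c(0))^{1/c}\rfloor$ to get $v$ with $s/3\le-\ln v\le s$. Replace $s$ by $s+\ln v$ and repeat until $s$ is bounded. The product of the numbers found lies in the required interval, and the sum of their degrees is bounded by a geometric series.

*Step 3.* Now let $\rho=\rho_n$, $n'=n-\lceil n^{1-\beta/(2c)}\rceil$ and $S=V_{n'}(\rho)$. For each $s\in[\rho+1,S]$ there is $v\in\mathcal V(n',\rho)$ with $s-O(E_n)\le-\ln v\le s$. To see this, first suppose $s\le E_n+D+1$. Working in degree $n'$, take

$$v=\sum_\tau\lfloor b_\tau e^{-\rho}\rfloor\theta^\tau\ge e^{-\rho}-D\theta_{\max}^{n'}\ge e^{-\rho-1}.$$

For larger $s$, let $\rho'$ be the least integer with $V_{n'}(\rho')\le s-E_n$. Then $\rho'>\rho$ and $V_{n'}(\rho')\ge s-E_n-D\ge1$, so (6) supplies $v$.

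Multiply $v$ by the number that Step 2 gives for $s+\ln v$. This adds degree $O(n^{1-\beta/c})\le n-n'$. Hence $\mathcal V(n,\rho)$ meets $[e^{-s},Ce^{-s}]$.

*Step 4.* While $|w|>Ce^{-S}$, apply Step 3 with $s=\ln(C/|w|)$ to get an element of $\mathcal V(n,\rho)$ between $|w|/C$ and $|w|$. Subtract it from $w$ with the sign of $w$. The process stops after $O(S)=O(n^c)$ steps. Let $P$ be the sum of the forms subtracted, and estimate $S$ by (5). ∎

**Theorem 2.5** *Fix $c\ge2$ and a sequence of integers $k=k_n\ge2$ with $(\ln k_n)/n\to R<\infty$. For almost every $\theta$ with $R<-\ln\theta_{\max}$, every distribution with component probabilities $\theta$ satisfies*

$$\Delta_n=\exp\big(-(2\kappa_c(R)+o(1))\,n^c\big),$$

*for both one-sided and joint quantization. For every $\theta$ with $R>-\ln\theta_{\max}$, we have instead $\Delta_n\ge e^{-O(n)}$.*

*Proof.* Suppose $R<-\ln\theta_{\max}$, so that $\kappa_c(R)>0$. By Lemma 2.1 and (2), it suffices to show that the least imbalance is $\exp(-\kappa_c(R)n^c+o(n^c))$.

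For the upper bound, put $\rho=\lceil\ln k+\ln^2n\rceil$ and

$$w_u=\frac uk-\sum_\tau\Big\lfloor\frac{ub_\tau}k\Big\rfloor\theta^\tau,\qquad0<u<k.$$

Then $0\le w_u\le D\theta_{\max}^n\le e^{-\rho-1}$. Lemma 2.4 gives forms $P_u$ approximating $w_u$, with $\|P_u\|\le1/(2k)$. Put $P_0=P_k=0$, write $P_{u,\tau}$ for the coefficients, and set

$$a_{u,\tau}=\Big\lfloor\frac{ub_\tau}k\Big\rfloor-\Big\lfloor\frac{(u-1)b_\tau}k\Big\rfloor+P_{u,\tau}-P_{u-1,\tau}. \tag{7}$$

These integers sum over $u$ to $b_\tau$, and each is at least $\lfloor b_\tau/k\rfloor-2\lfloor b_\tau/2k\rfloor\ge0$. They therefore describe a partition. Its first $u$ classes have total probability $u/k+P_u(\theta)-w_u$. Since $k=e^{O(n)}$, the imbalance is as small as claimed.

For the lower bound, take any partition. For each $\tau$, fewer than $k/(2D)$ classes have $a_{u,\tau}>2Db_\tau/k$. So more than $k/2$ classes, and hence at least two, have $a_{u,\tau}\le2Db_\tau/k$ for all $\tau$. Choose such a class $u$ that does not contain the unique sequence of type $\tau_0=(n,0,\dots,0)$. Then

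$$kq_u-1=-1+\sum_\tau a_{u,\tau}\,k\theta^\tau,$$

where only types $\tau\ne\tau_0$ with $2Db_\tau\ge k$ occur. The constant 1 and these polynomials $k\theta^\tau$ are independent, because the Bernstein expansion of 1 involves $\theta^{\tau_0}$. With the bounds 1 and $2Db_\tau/k$ they form a system that does not depend on the partition. Lemma 2.3 gives

$$|kq_u-1|\ge\exp\big(-V_n(\ln(k/2D))-n^{c-\beta}\big),$$

and (5) completes the lower bound.

If $R>-\ln\theta_{\max}$, then for large $n$ some class has probability at least $\theta_{\max}^n\ge2/k$. By (2) and Lemma 2.1, $\Delta_n\ge\min\{k^{-2},p_*^n\}$. ∎

**Corollary 2.6** *Let $c=2$ and fix $k\ge2$. There is an algorithm that reads $2n^2$ binary digits of $\theta_1$ and outputs the numbers $a_{u,\tau}$ of a partition in time polynomial in $n$. For almost every $\theta$, this partition retains $\lg k-\exp(-(1+o(1))n^2)$ bits.*

*Proof.* The closest vector problem in a rational lattice of rank $r$ can be approximated in deterministic polynomial time within a factor $\exp(O(r(\ln\ln r)^2/\ln r))$; see [16] and [12, Chapter 2].

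Let $\tilde\theta$ be the approximation read, and compute $\tilde w_u$ from it. For $\|P\|\le1$, passing to $\tilde\theta$ changes $P(\theta)-w_u$ by $O(n2^{-2n^2})$, which is negligible. Put $\rho=\lceil n/\sqrt{\ln n}\rceil$ and take an integer $G\in[e^\rho,2e^\rho]$. For each $0<u<k$ and $1\le i\le n^2$, run the approximation algorithm on the lattice of vectors

$$\big((Ga_\tau/b_\tau)_\tau,\ 2^iP(\tilde\theta)\big),\qquad P=\sum a_\tau\theta^\tau,\quad a_\tau\in\mathbb Z,$$

with target $(0,2^i\tilde w_u)$. Among the outputs with $\|P\|\le1/(2k)$, let $P_u$ minimize $|P(\tilde\theta)-\tilde w_u|$. Take $P_u=0$ if there are none, and return (7).

Since $\kappa_2(0)=1/2$, Lemma 2.4 shows that for some $i=(1+o(1))n^2/(2\ln2)$ there is a lattice point within $O(n^3)$ of the target. The algorithm finds one within $e^{o(\rho)}\le G/(2k)$. Its form has $\|P\|\le1/(2k)$ and error at most $2^{-i}G$. Now use (2) and Theorem 2.5. ∎

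### 2.4 The Decision Problem for a Coin

We consider the following problem for fixed $k$.

**$k$-COIN-QUANT:** Given rationals $\theta\in(0,1)$ and $s$ in binary, and $n$ in unary, let $X^n=Y^n$ be $n$ tosses of a coin that shows heads with probability $\theta$. Is there a quantization into $k$ classes with mutual information at least $s$?

By Lemma 2.1, the one-sided and joint versions have the same answer.

**Theorem 2.7** *For every fixed $k\ge2$, $k$-COIN-QUANT is NP-complete. Moreover, for every fixed integer $a\ge3$, it is NP-hard to distinguish $\Delta_n\le2^{-n^a}$ from $\Delta_n\ge2^{-5n^2}$.*

*Proof.* A certificate lists the numbers $a_{u,j}$ of sequences with $j$ heads in class $u$. To check it, we need the sign of $-\sum q_u\ln q_u-s\ln2$. By [2], a nonzero integer combination of $r$ logarithms of positive rationals, with all data of bit length at most $\ell$, has absolute value at least $\exp(-C_r\ell^{r+1})$. Here $r\le k+1$, so after clearing denominators polynomially many digits decide the sign, as observed in [6]. Thus the problem is in NP.

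For hardness, write $b_j=\binom nj$ and $x=\theta/(1-\theta)$. Then

$$kq_u-1=\frac{Q_u(x)}{(1+x)^n},\qquad Q_u(x)=\sum_j(ka_{u,j}-b_j)x^j.$$

Integer polynomials $Q_1,\dots,Q_k$ of degree at most $n$ arise from a partition exactly when

$$\sum_uQ_u=0,\qquad Q_u\equiv-(1+x)^n\pmod k,\qquad Q_{u,j}\ge-b_j\ \text{ for all }j. \tag{8}$$

Let $w_1,\dots,w_\nu$ be an instance of PARTITION [8], consisting of positive integers with even sum $W$. We construct an irreducible polynomial $f$ such that (8) has a solution in multiples of $f$ exactly when some subset has sum $W/2$. We then take $x$ very close to a root of $f$.

*Parameters.* Fix a prime $\pi$ dividing $k$, and a prime $\pi'\equiv2\pmod9$ not dividing $k$. Let $m>\nu$ be least such that $m+1$ is a power of $\pi$, and put $w_j=0$ for $\nu<j<m$. By Lucas' theorem, the residue $r_j$ of $\binom mj$ modulo $k$ lies in $\{1,\dots,k-1\}$ for $0\le j\le m$. Set

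$$J=k\pi',\qquad E=2(m+1)Jk,\qquad T=kW/2-\sum_{0<j<m}w_jr_j.$$

Note that $|T|\le kW$. Let $l$ be the least number of the form $2\cdot3^i$ exceeding $C_0(m^2+\lg W)$. Put $n=l+m$ and $B=\max_jb_j$. If the constant $C_0$ is large enough, then $l>32m$ and

$$E\le n,\qquad nEkW\le\frac B{8k},\qquad b_j\ge\Big(1-\frac1{8k}\Big)B\ \text{ for }|j-n/2|\le18m. \tag{9}$$

*The polynomial.* Let $j_i=l/2+3mi$ for $1\le i\le5$. Put $b_+=b_{j_4+m}$ and $b_-=b_{j_5+m}$, and define

$$A=\frac B{k-1/2},\qquad A_\pm=\frac{b_\pm\pm ET-E/2}{2k-2},\qquad f_\pm=-A_\pm(1+x^m)\pm E\sum_{0<j<m}w_jx^{m-j},$$

$$\tilde f=Ax^{j_1}-Ax^{j_2}+A(1-x^m)x^{j_3}+f_+x^{j_4}+f_-x^{j_5}.$$

If $\deg g\le m$, the five terms contribute to $\tilde fg$ in the disjoint *windows* of exponents $[j_i,j_i+2m]$.

By the Chinese remainder theorem, we can change each coefficient of $\tilde f$ by at most $J$ to get a monic integer polynomial $f$ of degree $l$ with $f(0)=1$ and

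$$f\equiv(1+x)^l\pmod k,\qquad f\equiv x^l+x^{l/2}+1\pmod{\pi'}.$$

The last polynomial is cyclotomic of order a power of 3, and $\pi'$ is a primitive root modulo every such power. Hence $f$ is irreducible. By (9), we have $A_\pm>0$ and $\tilde f(1)=-2(A_++A_-)\le-B/k$, so $f(1)<0$. Also $L(f)\le6B\le2^n$ for large $C_0$.

For $z\in\{0,1\}^{m+1}$, define $g^z=\sum_{j=0}^m(kz_j-r_j)x^j$. These are exactly the integer polynomials of degree at most $m$ that are congruent to $-(1+x)^m$ modulo $k$ and have all coefficients of absolute value less than $k$. Corresponding coefficients of $fg^z$ and $\tilde fg^z$ differ by less than $E/2$. When $z_0=z_m=1$, the coefficients of $\tilde fg^z$ at the centers of windows 4 and 5 are

$$-b_\pm+\frac E2\pm Ek\Big(\sum_{0<j<m}w_jz_j-\frac W2\Big). \tag{10}$$

*From a subset to a partition.* Suppose $\sum_{0<j<m}w_jz_j=W/2$, and set $z_0=z_m=1$. Let $z^1=z$, and choose $z^2,\dots,z^k$ with $\sum_uz^u_j=r_j$ for all $j$. This is possible because $1\le r_j\le k-1$. Since $r_0=r_m=1$, we have $z^u_0=z^u_m=0$ for $u\ge2$. The polynomials $Q_u=fg^{z^u}$ satisfy the first two conditions in (8). We check the third using (9).

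* For $j=0$ and $j=n$, the coefficient is $-1$ or $k-1$.
* For other $j$ outside the windows, its absolute value is less than $E/2\le b_j$.
* In windows 1, 2 and 3, its absolute value is at most $(k-1)A+E/2\le b_j$. At the center of window 3 we use $z^u_0=z^u_m$.
* In windows 4 and 5, away from the centers, its absolute value is at most $B/2+2EkW\le b_j$.
* At those two centers, it is at least $-2EkW$ for $u\ge2$, and it exceeds $-b_\pm$ for $u=1$ by (10).

*From a partition to a subset.* Take any partition, and let $Q$ be the polynomial of the class containing the sequence with no heads, so that $Q(0)=k-1$. Suppose $Q=fg$. Since $f$ is monic, $g$ is an integer polynomial of degree at most $m$, and (8) gives $g\equiv-(1+x)^m\pmod k$.

Let $G=\max_j|g_j|$. Some coefficient of $Q$ in window 1 or 2 is at most $-(A-(m+1)J)G$. It is also at least $-B$. Since $kA-E/2>B$, this forces $G<k$. So $g=g^z$ for some $z$, and $Q(0)=k-1$ gives $z_0=1$. If $z_m=0$, the coefficient of $Q$ at the center of window 3 would be less than $-kA+E/2<-B$. Hence $z_m=1$. Now (8) and the two signs in (10) give $\sum w_jz_j=W/2$.

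*The bias.* Since $f(0)>0>f(1)$, bisection finds in polynomial time a rational $\theta\in(0,1)$ within $2^{-n^a}$ of $\theta_0=\alpha/(1+\alpha)$, for some root $\alpha\in(0,1)$ of $f$. Replacing $\theta_0$ by $\theta$ changes the probability of any event by at most $n2^{-n^a}$.

If the PARTITION instance is solvable, some partition has imbalance zero at $\theta_0$. By (2), $\Delta_n\le2^{-n^a}$ at $\theta$.

If it is not solvable, then in every partition $f$ fails to divide the polynomial $Q$ above. The product of the values of $Q$ at the roots $\alpha_i$ of $f$ is therefore a nonzero integer. We have $|Q(\alpha_i)|\le k2^n\max\{1,|\alpha_i|\}^n$, and Landau's inequality gives $\prod_i\max\{1,|\alpha_i|\}\le L(f)\le2^n$. Hence $|Q(\alpha)|\ge k^{-n}2^{-2n^2}$. Every partition thus has imbalance at least $\frac12(2k)^{-n}2^{-2n^2}$ at $\theta$, and (2) gives $\Delta_n\ge2^{-5n^2}$ for large $C_0$.

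A rational $s$ with $2^{-n^3}\le\lg k-s<2^{-5n^2}$ separates the two cases, and can be computed in polynomial time. ∎

## 3 Discussion

The words "almost every" in Theorem 2.5 cannot be removed. If all $\theta_i$ are rational with common denominator $q$, the imbalance is a multiple of $q^{-n}$, so the deficit is either zero or at least $e^{-O(n)}$. The hard instances of Theorem 2.7 are also special, since their biases lie extremely close to algebraic numbers of degree less than $n$.

Two questions remain open. For $c\ge3$, the lattice in Corollary 2.6 has rank of order $n^{c-1}$, and the approximation factor used there is too large. We do not know whether the exponent (1) can then be attained in polynomial time. For a coin with an arbitrary rational bias, Theorem 2.7 shows that approximating the optimum within $2^{-6n^2}$ bits is NP-hard. We do not know whether this remains true for an error of $2^{-n^{1+\epsilon}}$ with $0<\epsilon<1$.

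## References

[1] F. Amoroso. Polynomials with high multiplicity. *Acta Arithmetica*, 56:345–364, 1990.

[2] A. Baker and G. Wüstholz. Logarithmic forms and group varieties. *J. Reine Angew. Math.*, 442:19–62, 1993.

[3] Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izvestiya*, 7:345–356, 1973.

[4] R. Bruno and U. Vaccaro. The information bottleneck and the privacy funnel are NP-hard. arXiv:2610.22272, 2026.

[5] F. Cicalese, L. Gargano, and U. Vaccaro. Bounds on the entropy of a function of a random variable and their applications. arXiv:1712.07906, 2017.

[6] K. Etessami, A. Stewart, and M. Yannakakis. A note on the complexity of comparing succinctly represented integers, with an application to maximum probability parsing. *ACM Trans. Computation Theory*, 6(2), 2014.

[7] P. Gács and J. Körner. Common information is far less than mutual information. *Problems of Control and Information Theory*, 2:149–162, 1973.

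[8] M. R. Garey and D. S. Johnson. *Computers and Intractability*. W. H. Freeman, 1979.

[9] N. Karmarkar, R. M. Karp, G. S. Lueker, and A. M. Odlyzko. Probabilistic analysis of optimum partitioning. *J. Applied Probability*, 23:626–645, 1986.

[10] D. Y. Kleinbock and G. A. Margulis. Flows on homogeneous spaces and Diophantine approximation on manifolds. *Annals of Mathematics*, 148:339–360, 1998.

[11] K. Mahler. On some inequalities for polynomials in several variables. *J. London Math. Soc.*, 37:341–344, 1962.

[12] D. Micciancio and S. Goldwasser. *Complexity of Lattice Problems*. Kluwer, 2002.

[13] S. V. Mikhailov. Transcendence type for almost all points in real $m$-space. *Sbornik: Mathematics*, 198:1443–1463, 2007.

[14] B. Mumey and T. Gedeon. Optimal mutual information quantization is NP-complete. Manuscript, Montana State University, 2003.

[15] Yu. V. Nesterenko. Order function for almost all numbers. *Mathematical Notes*, 15:234–240, 1974.

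[16] C. P. Schnorr. A hierarchy of polynomial time lattice basis reduction algorithms. *Theoretical Computer Science*, 53:201–224, 1987.

[17] V. G. Sprindžuk. *Mahler's Problem in Metric Number Theory*. American Mathematical Society, 1969.

[18] S. Vembu and S. Verdú. Generating random bits from an arbitrary source: fundamental limits. *IEEE Trans. Information Theory*, 41:1322–1332, 1995.

[19] H. S. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM J. Applied Mathematics*, 28:100–113, 1975.

[20] L. Yu. Beyond the central limit theorem: universal and non-universal simulations of random variables by general mappings. arXiv:1808.01750, 2018.
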